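# The Deep Ritz Loss Over All Models: Universal Lower Bound, Memorization Threshold and Second Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Schrödinger equation on the $d$-dimensional cube with an $s$-smooth solution, the standard analysis of the Deep Ritz Method with $n$ samples gives squared $H^1$ error $n^{-\frac{2s-2}{d+2s-2}}$, which is not minimax optimal. We ask how small this error can be if the loss is kept, but the gradient-bounded hypothesis class and the penalty are arbitrary. We prove that no model of size below $n^{\frac{d+s-1}{d+2s-2}}$, up to logarithms, improves on the standard rate, and that this threshold is sharp. Beyond it, sparse networks with a suitable penalty memorize some quadrature points and thereby cancel the Monte Carlo error. The risk then descends a second time, down to the minimax rate. We determine the whole curve up to logarithms when $3(s-1)\ge 2d$, and outside one explicit window of sizes otherwise. In dimensions three and four the penalty is also indispensable: without it, no class of any size improves on the standard rate.

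## 1. Introduction

The Deep Ritz Method (DRM) [2] solves an elliptic equation by minimizing a Monte Carlo approximation of its energy. Lu, Chen, Lu, Ying and Blanchet [1] proved the rate $n^{-\frac{2s-2}{d+2s-2}}$ for truncated Fourier series and, up to a logarithm, for sparse networks. They also proved the smaller minimax lower bound $n^{-\frac{2s-2}{d+2s-4}}$. They attributed the gap to the sampling of the gradient term, conjectured that their DRM bound is tight, and closed the gap for Fourier series by changing the loss.

Even if the bound is tight for these two classes, another architecture or regularizer might do better with the original loss. This leads to the following question.

> *If the Deep Ritz loss is fixed, and any hypothesis class of size $S$ and any penalty may be used, what is the best achievable error?*

Put $r=s-1$ and measure size by metric entropy. We show that the answer is governed by

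$$
\mathcal L(n,S)=S^{-\frac{2r}{d}}+\min\Big\{n^{-\frac{2r}{d+2r}},\ S^{-\frac{2r}{d+r}}+\frac1n\Big(\frac nS\Big)^{\frac dr}\Big\}+n^{-\frac{2r}{d+2r-2}}. \tag{1.1}
$$

The first term is the approximation error and the last is the minimax rate. The middle term is the price of the loss itself.

### 1.1. Related Works

**Rates for the Deep Ritz Method.** The analysis in [1] improves the slow rates of [3]. The same exponent is obtained for Neumann problems in [4]; see [5] for a recent account. These are upper bounds for particular classes, and the accompanying minimax lower bounds do not depend on the loss. The optimal rates in [6] concern an early-stopped kernel iteration, which does not minimize the sampled Dirichlet energy. We know of no earlier lower bound specific to the DRM loss that covers all classes and penalties.

**Barriers for Families of Estimators.** In linear regression, lower bounds are known for coordinate-separable penalties [7] and convex penalties [8]. Our penalty and class need no such structure.

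**Overfitting and Memorization.** Networks can lower a discrete energy by changing their derivatives near the quadrature nodes. This has been studied as a failure mode [9, 10]. In regression, overfitting can produce a second descent [11] and can be necessary for optimality [12]. Our second descent occurs in the best achievable risk, and starts polynomially below the interpolation size $S=n$.

**Borrowed Tools.** Our counting device adapts the set-size certificates of Goldwasser and Sipser [13] and the estimation of sums by random minima [14, 15]. Replacing one observation, as in Lemma 3.4(b), is standard in stability theory [16].

### 1.2. Contribution

- We prove a lower bound valid for every gradient-bounded class and every penalty (Theorem 3.1). It establishes the tightness conjectured in [1] for all models up to size about $n^{\frac{d+r}{d+2r}}$.
- We construct penalized sparse ReLU$^3$ networks that attain (1.1) up to logarithms (Theorem 4.1). In particular, they reach the minimax exponent with the unmodified loss and no additional samples.
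- For $d\in\{3,4\}$, we prove that without a penalty the plateau never ends (Theorem 3.2).

| Regime | Ends at | Best risk | Example: $d=3$, $s=4$ |
|---|---|---|---|
| First descent | $S=n^{\frac d{d+2r}}$ | $S^{-\frac{2r}d}$ | $S^{-2}$ until $S=n^{1/3}$ |
| Plateau | $S=n^{\frac{d+r}{d+2r}}$ | $n^{-\frac{2r}{d+2r}}$ | $n^{-2/3}$ until $S=n^{2/3}$ |
| Second descent | the minimax rate | $S^{-\frac{2r}{d+r}}$ if $r\le d$; $\frac1n(\frac nS)^{\frac dr}$ if $r\ge d$ | $S^{-1}$ until $S=n^{6/7}$ |
| Floor | never | $n^{-\frac{2r}{d+2r-2}}$ | $n^{-6/7}$ |

*Table 1. The law up to logarithms. If $3r<2d$, the last part of the second descent is proved only as an upper bound.*

## 2. Set-up

Fix integers $d\ge3$ and $s\ge3$, and put $r=s-1$. Let $\Omega=[0,1]^d$ and $A=-\Delta+V$, where $V$ is measurable and $0\le V\le V_{\max}$. The solution of $Au^*=f$ lies in

$$\mathcal U=\{u:\ \|u\|_{W^{s,\infty}}\le1,\ u|_{\partial\Omega}=0\}.$$

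Our lower bounds therefore also hold on any $H^s$ ball containing $\mathcal U$.

### 2.1. Loss Function

We observe $(X_i,Y_i)$ for $i\le n$, where $Y_i=f(X_i)+\xi_i$. The $X_i$ are uniform on $\Omega$, the $\xi_i$ are standard normal, and all are independent. The DRM loss is

$$
\mathcal E_n(u)=\frac1n\sum_{i=1}^n\ell(u;X_i,Y_i),\qquad \ell(u;x,y)=\tfrac12|\nabla u(x)|^2+\tfrac12V(x)u(x)^2-yu(x).
$$

### 2.2. Estimator Setting

As in [1], trial functions have bounded values and gradients. Fix $M\ge M_0(d,s)$, where $M_0$ is the constant from Section 4.5.

**Definition 2.1.** A *scheme* consists of:

- a class $\mathcal F\subset C^1(\Omega)$ whose members vanish on $\partial\Omega$ and satisfy $\|u\|_{W^{1,\infty}}\le M$;
- a penalty $J:\mathcal F\to\mathbb R$;
- a measurable choice of $\hat u\in\arg\min_{\mathcal F}(\mathcal E_n+J)$ for every data set.

The class and penalty may depend on $n,d,s,V$, but not on the data. The scheme has *size at most $S$* if $\mathcal F$ has a $1/n$-net in $W^{1,\infty}$ with at most $e^S$ elements. We set

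$$\mathcal R(n,S)=\inf_{\text{size}\le S}\ \sup_{u^*\in\mathcal U}\mathbb E\|\hat u-u^*\|_{H^1}^2 ,$$

and write $\mathcal R_0(n,S)$ for the same infimum with $J=0$. The value $S=\infty$ imposes no size restriction.

**Sparse Networks.** Consider networks with activation $t_+^3$, bounded depth, $S$ nonzero weights, and width and weights bounded by $n^{O(1)}$. By the Lipschitz estimates in [1, Appendix A.3.2], any class of such networks has size $O(S\log n)$. Our upper bound uses networks of this kind, so up to logarithms $S$ may be read as the number of weights.

**Notation.** Constants depend only on $d,s,V_{\max},M$, and $n$ is sufficiently large. We write $P$ for the law of $Z_i=(X_i,\xi_i)$ and $P_n$ for the empirical measure. A *dyadic* number is $h=2^{-j}$ with $j\ge0$, and the *$h$-cubes* are the cells of the corresponding grid. Finally,

$$\epsilon_n=n^{-\frac r{d+2r}},\qquad \epsilon_*=n^{-\frac r{d+2r-2}}.$$

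## 3. Lower Bound

**Theorem 3.1 (All classes and penalties).** *Let $S\ge1$ and $\bar S=S\log n$. Then $\mathcal R(n,S)\gtrsim\mathcal L(n,\bar S)$, except possibly when*

$$n^{\frac{d+r}{d+2r-3r/d}}<\bar S<n^{\frac{d+r}{d+2r-2}}. \tag{3.1}$$

*This window is empty if $3r\ge2d$. Inside it, the bound holds with the term $\bar S^{-2r/(d+r)}$ omitted. In particular, $\mathcal R(n,S)\gtrsim n^{-\frac{2s-2}{d+2s-2}}$ whenever $\bar S\le n^{\frac{d+r}{d+2r}}$.*

**Theorem 3.2 (No penalty, any size).** *If $d\in\{3,4\}$, then $\mathcal R_0(n,\infty)\gtrsim n^{-\frac{2s-2}{d+2s-2}}$.*

Fix a scheme, and put

$$e=\hat u-u^*,\qquad \epsilon=n^{-1}+\sup_{u^*\in\mathcal U}\big(\mathbb E\|e\|_{H^1}^2\big)^{1/2}.$$

Since $n^{-1}=o(\epsilon_*)$, it suffices to bound $\epsilon$ from below.

### 3.1. The Hypotheses

Choose smooth functions $u^\circ$ and $\phi$, compactly supported in $(0,1)^d$, with $W^{s,\infty}$ norms at most $1/2$. For some $c_0\in(0,\frac12]$, we require that $u^\circ=c_0x_1$ on $[\frac14,\frac34]^d$, and that $\nabla\phi=(\sigma c_0,0,\dots,0)$ on two congruent cubes $B^\sigma$, $\sigma=\pm1$.

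For dyadic $h\le\frac14$, let $Q_j=x_j+[0,h]^d$ be the $D=(2h)^{-d}$ cubes in $[\frac14,\frac34]^d$. Define

$$\phi_j=h^s\phi\Big(\frac{\cdot-x_j}h\Big),\qquad B_j^\sigma=x_j+hB^\sigma,\qquad u_\theta=u^\circ+\sum_j\theta_j\phi_j.$$

Then $u_\theta\in\mathcal U$ for $\theta\in[-1,1]^D$, and $|A\phi_j|\lesssim h^{r-1}$.

The two classical terms of (1.1) follow in the usual way [1; 17, Chapter 2]. On $\{\pm1\}^D$, flipping $\theta_j$ changes $u_\theta$ only on $Q_j$, by $\asymp h^{d+2r}$ in squared $H^1$ norm. It costs $O(nh^{d+2r-2})$ in Kullback–Leibler divergence. Assouad's lemma with $h^r\asymp\epsilon_*$ gives $\epsilon\gtrsim\epsilon_*$.

The Varshamov–Gilbert lemma gives $2^{D/8}$ hypotheses at mutual distance $\gtrsim h^r$. Each is within $O(\epsilon)$ of the net of $\mathcal F$. If $D\asymp S$ is large enough, two share a net point. Hence

$$\epsilon\gtrsim \epsilon_*+S^{-r/d}. \tag{3.2}$$

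### 3.2. A Meta-theorem

The excess loss $g(x,\xi)=\ell(\hat u;x,f(x)+\xi)-\ell(u^*;x,f(x)+\xi)$ satisfies

$$|g|\lesssim|\nabla e|+(1+|\xi|)|e|. \tag{3.3}$$

Let $\bar e_h$ be the function obtained by averaging $e$ on each $h$-cube. We measure the error at the training points by

$$\mathsf T(\lambda)=\sup_{u^*\in\mathcal U}\mathbb E\,P_n\min(|g|,\lambda),\qquad \mathsf W(h)=\sup_{u^*\in\mathcal U}\mathbb E\,P_n|e-\bar e_h|.$$

**Theorem 3.3 (Meta-theorem).** *There are $c,h_0>0$ with the following property. Let $h\le h_0$ be dyadic, suppose $N:=nh^d\ge h^{-2}$, and let $1\le k\le\sqrt N$ be an integer. Then every scheme satisfies*

$$\frac{\epsilon+\mathsf T(kh^r)}{h^r}+\frac Nk\Big(\epsilon+\frac{\mathsf W(h)}h\Big)\ge c .$$

*Proof.* We compute a mixed second difference of the optimal value in two ways. One variable moves $k$ sample points, and the other changes the solution. The penalty cancels in both computations. Write $\eta=h^r$.

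*Step 1: two samples.* Let $\pi$ be the average of $\delta_{-1}$, $\delta_1$ and the uniform law on $[-1,1]$. Draw independently $\theta\sim\pi^{\otimes D}$, a uniform index $j\le D$, and a uniform $k$-subset $I\subset\{1,\dots,n\}$.

We build two samples $Z^\sigma$, $\sigma=\pm1$. For $i\notin I$, they share one draw from $P$. For $i\in I$, the point $X_i^\sigma$ is uniform on $B_j^\sigma$ and $\xi_i^\sigma$ is standard normal, independently over $i$ and $\sigma$.

Let $u_t$ be $u_\theta$ with $\theta_j$ reset to $t$, and let $\ell_t(u;x,\xi)=\ell(u;x,Au_t(x)+\xi)$. Put

$$\Psi(\sigma,t)=\min_{u\in\mathcal F}\Big[\sum_i\ell_t(u;Z_i^\sigma)+nJ(u)\Big],$$

with minimizer $\hat u_{\sigma,t}$, error $e_{\sigma,t}$ and excess loss $g_{\sigma,t}$. The mixed difference is

$$\mathsf D=\sum_\sigma\big[\Psi(\sigma,\sigma)-\Psi(-\sigma,\sigma)\big]=\sum_\sigma\sigma\big[\Psi(\sigma,1)-\Psi(\sigma,-1)\big].$$

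*Step 2: moving the points.* Use $\hat u_{\sigma,\sigma}$ as a competitor in $\Psi(-\sigma,\sigma)$. This gives

$$\mathsf D\ge\sum_\sigma\sum_{i\in I}\big[\ell_\sigma(u_\sigma;Z_i^\sigma)-\ell_{-\sigma}(u_{-\sigma};Z_i^\sigma)\big]-R_1-R_2,$$

where

$$R_1=\sum_\sigma\sum_{i\in I}|g_{\sigma,\sigma}(Z_i^\sigma)|,\qquad R_2=\sum_\sigma\sum_{i\in I}|g_{\sigma,\sigma}(Z_i^{-\sigma})|.$$

On $B_j^\sigma$ the function $u_t$ is affine, so

$$\ell_t(u_t;x,\xi)=\tfrac12c_0^2(1+\sigma t\eta)^2-\tfrac12Vu_t^2-\xi u_t.$$

Also $|u_1-u_{-1}|\le\eta h$. Therefore

$$\mathsf D\ge4c_0^2k\eta-R_0-R_1-R_2,\qquad R_0=C\eta h\sum_\sigma\sum_{i\in I}(1+|\xi_i^\sigma|).$$

*Step 3: changing the solution.* The function $\Psi(\sigma,\cdot)$ is a minimum of affine functions with bounded slopes. It is thus Lipschitz, and almost everywhere its derivative is the slope at any minimizer:

$$\partial_t\Psi(\sigma,t)=-\sum_i(\hat u_{\sigma,t}\,A\phi_j)(X_i^\sigma).$$

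Substitute $\hat u_{\sigma,t}=u_t+e_{\sigma,t}$ in the second formula for $\mathsf D$. The $u_t$ terms cancel for $i\notin I$. For $i\in I$ they are $O(\eta h)$, because $A\phi_j=V\phi_j$ on $B_j^\sigma$. Hence $\mathsf D\le R_0+R_3$, where

$$R_3=\sum_\sigma\int_{-1}^1\Big|\sum_i(e_{\sigma,t}\,A\phi_j)(X_i^\sigma)\Big|\,dt.$$

Let $R_1'$ be $R_1$ with each summand truncated at $k\eta$. Since $4c_0^2\le1$, Steps 2 and 3 imply

$$4c_0^2k\eta\le2R_0+R_1'+R_2+R_3. \tag{3.4}$$

*Step 4: change of measure.* Fix $j$ and $\sigma$. Let $\bar N=n|B_j^\sigma|\asymp N$, and let $N^\sigma$ count the points of $Z^\sigma$ in $B_j^\sigma$. By Chebyshev's inequality, the event

$$\mathcal A^\sigma=\{N^\sigma\le\bar N+k+2\sqrt{\bar N}\}$$

has probability at least $3/4$. With respect to $P^{\otimes n}$, the sample $Z^\sigma$ has density

$$L=\binom{N^\sigma}k\binom nk^{-1}|B_j^\sigma|^{-k}\le(N^\sigma/\bar N)^k.$$

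Given $Z^\sigma$, each index with $X_i^\sigma\in B_j^\sigma$ lies in $I$ with probability $k/N^\sigma$. Since $k\le\sqrt N$, on $\mathcal A^\sigma$ we have $L\lesssim1$ and $Lk/N^\sigma\lesssim k/N$. Write $\mathbb E_0$ for expectation under $P^{\otimes n}$. For nonnegative functions $F,F_i$ of the sample, we obtain

$$\mathbb E\,1_{\mathcal A^\sigma}F(Z^\sigma)\lesssim\mathbb E_0F,\qquad \mathbb E\,1_{\mathcal A^\sigma}\sum_{i\in I}F_i(Z^\sigma)\lesssim\frac kN\,\mathbb E_0\sum_{i:X_i\in Q_j}F_i.$$

Resetting $\theta_j$ to $1$, to $-1$, or to a uniform value gives a law bounded by $3\pi^{\otimes D}$. Moreover, given $j$ and $I$, the points $Z_i^{-\sigma}$ with $i\in I$ are independent of $Z^\sigma$. Let $\mathcal A=\mathcal A^1\cap\mathcal A^{-1}$. Averaging over $j$, and using (3.3) and $DN\asymp n$, gives

$$\mathbb E1_{\mathcal A}R_1'\lesssim k\,\mathsf T(k\eta),\qquad \mathbb E1_{\mathcal A}R_2\lesssim k\epsilon,\qquad \mathbb E1_{\mathcal A}R_3\lesssim N\sup_{u^*}\mathbb E_0\sum_j|P_n(eA\phi_j)|.$$

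*Step 5: the last sum.* Split $e=(e-\bar e_h)+\bar e_h$. The first part contributes $O(\eta\mathsf W(h)/h)$ to the expected sum.

For the second part, $P_n(A\phi_j)$ has mean $\int V\phi_j=O(\eta h^{d+1})$ and variance $O(\eta^2h^{d-2}/n)$. Since $Nh^2\ge1$, its second moment is $O(\eta^2h^{2d})$. By Cauchy–Schwarz and $\|\bar e_h\|_2\le\|e\|_2$, this part contributes $O(\eta\epsilon)$.

Now multiply (3.4) by $1_{\mathcal A}$, take expectations, and divide by $k\eta$. We have $\mathbb P(\mathcal A)\ge1/2$. The term $R_0$ contributes $O(h)$, which is absorbed when $h_0$ is small. ∎

### 3.3. Bounding the Training Errors

**Lemma 3.4.** *Let $h\ge n^{-1/d}$ be dyadic, and put $\omega_n=(\epsilon^2/n)^{1/d}$.*

*(a) Every scheme satisfies $\sup_{u^*}\mathbb EP_n\big((1+|\xi|)|e|\big)\lesssim\epsilon+\omega_n$ and $\mathsf W(h)\lesssim h\epsilon+\omega_n$.*

*(b) If $J=0$, then $\mathsf T(\infty)\lesssim\epsilon+\omega_n$.*

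*(c) If the size is at most $S$, where $S\ge2\log n$, and $p=S\log n/n$, then*

$$\mathsf T(\lambda)\lesssim\epsilon+\frac{p\min(\lambda,1)}{\sqrt{\log n}},\qquad \mathsf W(h)\lesssim h\epsilon+p^{1-1/d}\omega_n.$$

*Proof.* (a) Let $b$ be the smallest dyadic number with $b\ge n^{-1/d}$, so $b\le h$. For a $b$-cube $Q$, put $\nu_Q=\sum_{X_i\in Q}(1+|\xi_i|)$. Then $\mathbb E\exp(\nu_Q)\le(1+Cb^d)^n\lesssim1$. In particular, $\mathbb E\nu_Q^2\lesssim1$ and $\mathbb E\max_Q\nu_Q\lesssim\log n$.

By Cauchy–Schwarz, any random function $\psi$ that is constant on $b$-cubes satisfies

$$\mathbb EP_n\big((1+|\xi|)|\psi|\big)\lesssim(\mathbb E\|\psi\|_2^2)^{1/2}. \tag{3.5}$$

The right side is $O(\epsilon)$ for $\psi=\bar e_b$. By Poincaré's inequality, it is $O(h\epsilon)$ for $\psi=\bar e_b-\bar e_h$.

It remains to treat $e-\bar e_b$. For $x\in Q$, the potential estimate [18, Lemma 7.16] states that

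$$|e(x)-\bar e_b(x)|\lesssim\int_Q|\nabla e(y)|\,|x-y|^{1-d}\,dy.$$

Split the integral at $|x-y|=t$. As $\nabla e$ is bounded and $d\ge3$, it is $O(t+t^{1-d/2}\|\nabla e\|_{L^2(Q)})$. Optimizing in $t$ gives

$$|e-\bar e_b|\lesssim\|\nabla e\|_{L^2(Q)}^{2/d}\quad\text{on }Q. \tag{3.6}$$

There are at most $n$ cubes, so Hölder's inequality gives $\frac1n\mathbb E\sum_Q\nu_Q\|\nabla e\|_{L^2(Q)}^{2/d}\lesssim\omega_n$. This proves (a).

(b) For $t\in[0,1]$, let $m(t)$ be the minimal loss when the solution is $tu^*$ and the $Z_i$ are held fixed. Let $e_t$ be the corresponding error. Then $m(0)\ge-P_n(\xi e_0)$. As in Step 3 above, $m'(t)=-tP_n(fu^*)-P_n(fe_t)$ almost everywhere. Since $\mathbb E\mathcal E_n(u^*)=-\frac12\int fu^*$, part (a) gives

$$\mathbb EP_ng=\mathbb Em(1)+\tfrac12\int fu^*\ge-C(\epsilon+\omega_n). \tag{3.7}$$

Now replace $Z_i$ by an independent copy $Z_i'$, and call the new excess loss $g'$. Put $a=g(Z_i)$ and $a'=g'(Z_i')$. Adding the two optimality inequalities gives

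$$a+a'\le\beta:=g(Z_i')+g'(Z_i),$$

and $\mathbb E|\beta|\lesssim\epsilon$ by (3.3).

Given the other observations, $a$ and $a'$ are i.i.d. Call their conditional mean $\bar a$. By Jensen's inequality, both $\mathbb E|a+\bar a|$ and $2\mathbb E|\bar a|$ are at most $\mathbb E|a+a'|$. Using also $|a+a'|\le2|\beta|-(a+a')$, we get

$$\mathbb E|a|\le\tfrac32\mathbb E|a+a'|\le3\mathbb E|\beta|-3\mathbb Ea.$$

Average over $i$ and apply (3.7).

(c) For a fixed $F\ge0$ with $PF>0$, put $\lambda_F=nPF/S$. The sum $\sum_i\min(F(Z_i)/\lambda_F,1)$ has mean at most $S$. By Chernoff's bound, it exceeds $4S$ with probability at most $\exp(-2S)$. When it does not, at most $4S$ *exceptional* indices have $F(Z_i)>\lambda_F$, and the remaining indices contribute at most $4PF$ to $P_nF$. The same conclusion is trivial if $PF=0$.

For every net point $u'$, put $e'=u'-u^*$ and apply this to

$$F_1=|\nabla e'|+(1+|\xi|)|e'|,\qquad F_2=|e'-\bar e'_b|.$$

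The total failure probability is at most $2n^{-2}$. The failure event therefore contributes $O(1/n)$ to $\mathsf T$ and $O(b/n)$ to $\mathbb EP_n|e-\bar e_b|$.

Otherwise, take a net point within $1/n$ of $\hat u$. Replacing $e'$ by $e$ changes $F_1$ by $O((1+|\xi|)/n)$ and $F_2$ by $O(b/n)$. So the nonexceptional indices contribute $O(\epsilon)$ to $\mathsf T$ and $O(b\epsilon)$ to $\mathbb EP_n|e-\bar e_b|$.

The exceptional indices contribute $O\big(\frac Sn\min(\lambda,\sqrt{\log n})\big)$ to $\mathsf T(\lambda)$, because $\mathbb E\max_i|\xi_i|\lesssim\sqrt{\log n}$. By (3.6) and Hölder's inequality, their contribution to $\mathbb EP_n|e-\bar e_b|$ is at most

$$\frac{CS^{1-1/d}}n\,\mathbb E\Big(\max_Q\nu_Q\,\|\nabla e\|_2^2\Big)^{1/d}\lesssim p^{1-1/d}\omega_n.$$

Finally, (3.5) handles $\bar e_b-\bar e_h$. ∎

### 3.4. Final Lower Bound

Note that $h^r\ge\epsilon_*$ implies $N\ge h^{-2}$, because $r\ge2$.

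*Proof of Theorem 3.1.* By (3.2), only the middle term of (1.1) remains. Put $p=\bar S/n$. Enlarging $S$ if necessary, we may assume $p\ge\epsilon_n$. Define

$$\tau_1=(p^{-d/r}/n)^{1/2},\qquad\tau_2=(pn)^{-r/(d+r)}.$$

Both equal $\epsilon_n$ at $p=\epsilon_n$, and both are at most $p$. We show that $\epsilon\gtrsim\tau$ for $\tau=\tau_1$, and for $\tau=\tau_2$ outside (3.1). By (3.2), we may assume $\tau>\epsilon_*$.

In each case we will choose $h=o(1)$ and $k\le\sqrt N$ such that

$$h^r\ge\tau,\qquad k/N\asymp\tau,\qquad p\min(k,h^{-r})\lesssim1.$$

Theorem 3.3 and Lemma 3.4(c) then give

$$1\lesssim\frac\epsilon\tau+\Lambda\Big(\frac\epsilon\tau\Big)^{2/d}+\frac1{\sqrt{\log n}},\qquad\Lambda^d=\frac{p^{d-1}\tau^{2-d}}N. \tag{3.8}$$

So it suffices to check that $\Lambda\lesssim1$.

*The case $\tau=\tau_1$.* Here $p^{d/r}=1/(n\tau^2)\le1/(n\epsilon_*^2)=o(1)$. Take the smallest dyadic $h\ge p^{1/r}$ and $k=\lfloor\sqrt N\rfloor$. Then $N\asymp\tau^{-2}$. Moreover,

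$$(p/\tau)^d=\tau^{-2}(\epsilon_*/\tau)^{d+2r-2}\le\tau^{-2}.$$

Hence $\Lambda^d\asymp(p/\tau)^{d-1}\tau^3\le1$.

*The case $\tau=\tau_2$.* The inequality $\tau>\epsilon_*$ means $\bar S<n^{(d+r)/(d+2r-2)}\le n$, so $p<1$. Take the smallest dyadic $h\ge\tau^{1/r}$ and $k=\lfloor1/p\rfloor$. Then $N\asymp1/(p\tau)$ and $N\ge1/(p\tau)\ge k^2$. Finally,

$$\Lambda\asymp p\,\tau^{3/d-1}=n^{-1}\bar S^{\frac{d+2r-3r/d}{d+r}},$$

which is at most $1$ outside (3.1). ∎

*Proof of Theorem 3.2.* Take $\tau=\epsilon_n$, the smallest dyadic $h\ge\tau^{1/r}$, and $k=\lfloor\sqrt N\rfloor$. Then $N\asymp\tau^{-2}$. Theorem 3.3 and Lemma 3.4(a),(b) give

$$1\lesssim\frac\epsilon\tau+\frac{\omega_n}{h\tau}\asymp\frac\epsilon\tau+\tau^{4/d-1}\Big(\frac\epsilon\tau\Big)^{2/d}.$$

For $d\le4$ this forces $\epsilon\gtrsim\tau$. ∎

**Remark.** Only Assouad's lemma required noise to be present. The last assertion of Theorem 3.1 and all of Theorem 3.2 therefore hold for exact observations as well. That is the setting of the DRM upper bounds in [1].

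## 4. Upper Bound

**Theorem 4.1.** *For every $S\ge1$,*

$$\mathcal R(n,S)\lesssim\log^3n\cdot\mathcal L\big(n,S/\log^2n\big),\qquad \mathcal R_0(n,S)\lesssim(S/\log n)^{-2r/d}+\epsilon_n^2\log n.$$

*Both bounds are attained by finite classes of ReLU$^3$ networks with bounded depth and at most $S$ nonzero weights, each of magnitude at most $n^{O(1)}$.*

### 4.1. Proof Sketch

The statistical error of DRM comes mainly from the fine-scale part of the density $\frac12|\nabla v|^2$. We write this part as a small nonnegative combination of local basis functions. Its Monte Carlo error could be subtracted if the penalty knew how many sample points fall under each basis function.

The penalty cannot see the sample, but the minimizer can reveal it. We let a network be flat on a few tiny cubes. Flattening at a sample point lowers the loss. The penalty charges exactly this gain for every flat cube, so the net cost is zero at sample points and positive elsewhere.

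The penalty also rewards tuples of flat cubes that have a small preassigned random label. The smallest label available at no cost measures the local number of sample points, and the reward is scaled to subtract the Monte Carlo error.

Throughout this section, $h$ is dyadic with $h^r\ge\epsilon_*$, $N=nh^d$, and $p\in(0,1]$. Up to a logarithm, $p$ is the fraction of points that the network may memorize.

### 4.2. Bounding the Approximation Error

Let $\mathcal P_H$ be the space of functions that are polynomials of coordinate degree at most $q$ on each $H$-cube, for a sufficiently large constant $q$. Let $\Pi_H$ be the $L^2$ projection onto $\mathcal P_H$, applied componentwise to vector fields. These projections are uniformly bounded on $L^\infty$.

**Lemma 4.2.** *There is a finite set $\mathcal K\subset\mathcal P_h\cap C^s(\Omega)$ with $\log|\mathcal K|\lesssim h^{-d}\log n$. Its members vanish on $\partial\Omega$ and are bounded in $W^{s,\infty}$ by a constant $C(d,s)$. Every $u^*\in\mathcal U$ has an approximant $v^*\in\mathcal K$ with $\|v^*-u^*\|_{H^1}\lesssim h^r$.*

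*Proof.* Choose $\varphi\in C^s(\mathbb R)$ supported on $[-1,1]$, polynomial on $[-1,0]$ and on $[0,1]$, whose integer translates sum to one. For $u\in\mathcal U$, let $T_zu$ be its Taylor polynomial of degree $s-1$ at $z$. Put

$$\mathcal Iu(x)=\sum_{z\in h\mathbb Z^d\cap\Omega}T_zu(x)\prod_{l=1}^d\varphi\Big(\frac{x_l-z_l}h\Big).$$

Taylor's theorem and the Leibniz rule give $\|\mathcal Iu-u\|_{W^{j,\infty}}\lesssim h^{s-j}$ for $0\le j\le s$. On a face of $\Omega$, only nodes in that face contribute, and their Taylor polynomials vanish there. The set $\mathcal I\mathcal U$ is bounded and lies in a space of dimension $O(h^{-d})$. Take $\mathcal K\subset\mathcal I\mathcal U$ to be a minimal $1/n$-net in $W^{1,\infty}$. ∎

### 4.3. Splitting the Energy Density

Put $w_v=\frac12|\nabla v|^2$. Let $\mathsf b_\alpha$ range over the tensor Bernstein polynomials of coordinate degree $2q$ on the $h$-cubes, each extended by zero outside its cube $Q_\alpha$. There are $O(h^{-d})$ of them. They are nonnegative and sum to one.

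**Lemma 4.3.** *Fix a constant $c_1>0$. For $v\in\mathcal K$ there are decompositions $w_v=\tilde w_v+\sum_\alpha a_\alpha(v)\mathsf b_\alpha$ with the following properties.*

*(i) We have $a_\alpha(v)\ge0$, and $\sum_{\alpha:Q_\alpha=Q}a_\alpha(v)\le c_1p\min_Qw_v$ for every $h$-cube $Q$.*

*(ii) We have $\sum_\alpha|a_\alpha(v)-a_\alpha(v')|\lesssim h^{-d}\|v-v'\|_{H^1}$.*

*(iii) With probability at least $1-1/n$, for all $v,v'\in\mathcal K$,*

$$|(P_n-P)(\tilde w_v-\tilde w_{v'})|\lesssim\Gamma\|v-v'\|_{H^1}+\Gamma^2,\qquad \Gamma^2=\frac{\log^3n}n\big(p^{-d/r}+h^{2-d}+p^{-2}h^{2r-d}\big).$$

*Proof.* It suffices to prove (i) with some constant in place of $c_1$, since we may then replace $p$ by a small multiple of itself.

*Levels of the gradient.* Write $G=\nabla v$. Choose a constant $\gamma_0\ge2\sup_{v\in\mathcal K}\|G\|_\infty$, and put

$$\gamma_k=4^{-k}\gamma_0,\qquad\gamma_*=\max(h,h^r/p).$$

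Let $K=O(\log n)$ be the first index with $\gamma_K\le C_1\gamma_*$, where $C_1$ is a large constant. Set $H_{K+1}=h$ and $G_{K+1}=G$. If $K=0$, take $a_\alpha=0$ and $\psi_0=w_v$; then (4.1) below is immediate. Assume now that $K\ge1$.

For $k\le K$, let $H_k$ be the largest dyadic number with $H_k^r\le c_2p\gamma_k$, and put $G_k=\Pi_{H_k}G$. Since $\|G-\Pi_HG\|_\infty\lesssim H^r$, a small constant $c_2$ ensures that

$$\|G-G_k\|_\infty\le p\gamma_k/10.$$

For large $C_1$, we also have $H_k\ge h$, and $G$ oscillates by at most $\gamma_k/10$ on each $h$-cube.

On the $h$-cube $Q$ with center $x_Q$, define the constant

$$\vartheta_k=\min\big\{1,\ (2-|G_k(x_Q)|/\gamma_k)_+\big\}.$$

Then $\vartheta_0=1$. If $\vartheta_k>0$, then $|G|\le2.2\gamma_k$ on $Q$. If $\vartheta_k<1$, then $|G|\ge0.8\gamma_k$ on $Q$. Thus $\vartheta_{k+1}>0$ forces $\vartheta_k=1$. The numbers $\chi_k=\vartheta_k-\vartheta_{k+1}$, $k<K$, are therefore nonnegative and sum to $1-\vartheta_K$. Whenever $\chi_k>0$, we have $0.2\gamma_k\le|G|\le2.2\gamma_k$ on $Q$.

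*The decomposition.* Define the coefficients $a_\alpha(v)$ by

$$\sum_\alpha a_\alpha(v)\mathsf b_\alpha=\sum_{k<K}\chi_k\Big(\tfrac12|G|^2-\tfrac12|G_k|^2+C_2p\gamma_k^2\Big).$$

Where $\chi_k>0$, the polynomial $|G|^2-|G_k|^2$ is bounded by $p\gamma_k^2$. For large $C_2$, the Bernstein coefficients of the bracket therefore lie in $[0,2C_2p\gamma_k^2]$. This proves (i).

We have $\tilde w_v=\sum_{k\le K}\psi_k(v)$, where

$$\psi_k=\chi_k\big(\tfrac12|G_k|^2-C_2p\gamma_k^2\big)\quad(k<K),\qquad\psi_K=\vartheta_Kw_v.$$

Since $G_k=\Pi_{H_k}G_{k+1}$, the function $\psi_k$ depends only on $G_{k+1}$. Its cutoff factor is $O(1/\gamma_k)$-Lipschitz in $G_k(x_Q)$ and $G_{k+1}(x_Q)$. Where that factor is nonzero, the gradients involved are $O(\gamma_k)$. Using the equivalence of polynomial norms on each $h$-cube, we get

$$|\psi_k|\lesssim\gamma_k^2,\qquad\|\psi_k(v)-\psi_k(v')\|_{L^j}\lesssim\gamma_k\|G_{k+1}-G'_{k+1}\|_{L^j}\quad(j=2,\infty). \tag{4.1}$$

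*Conclusion.* As $\sum_k\gamma_k\lesssim1$, the map $v\mapsto w_v-\tilde w_v$ is Lipschitz from $H^1$ to $L^2$. Equivalence of polynomial norms then gives (ii).

By (4.1), the set $\{\psi_k(v):v\in\mathcal K\}$ has a uniform $\gamma_k^2/n$-net of log-cardinality $O(H_{k+1}^{-d}\log n)$. Apply Bernstein's inequality to all pairs in this net. With probability at least $1-n^{-2}$, for all $v,v'\in\mathcal K$,

$$|(P_n-P)(\psi_k(v)-\psi_k(v'))|\lesssim\Gamma_k\|v-v'\|_{H^1}+\Gamma_k^2,\qquad\Gamma_k^2=\gamma_k^2H_{k+1}^{-d}\,\frac{\log n}n.$$

For $k<K$, we have $\gamma_k^2H_{k+1}^{-d}\lesssim\gamma_k^2(p\gamma_k)^{-d/r}$. This expression is monotone in $\gamma_k\in[\gamma_*,\gamma_0]$, so it is $O(p^{-d/r}+\gamma_*^2h^{-d})$. The same bound holds for $k=K$. Summing over $k$ proves (iii). ∎

### 4.4. Counting the Sample with Short Certificates

Fix a dyadic $\delta\asymp n^{-5}$, and let $\Sigma$ be the set of centers of the $\delta$-cubes. Let $\mathcal O\subset\Sigma$ consist of the centers of the cubes that contain a sample point. Put $m=\lceil pN\log n\rceil$.

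**Lemma 4.4.** *There are deterministic increasing set functions $\mathsf C_\alpha$ on the subsets of $\Sigma$ with the following properties.*

*(i) For every $T\subset\Sigma$, some $T'\subset T\cap Q_\alpha$ with $|T'|\le m$ satisfies $\mathsf C_\alpha(T')=\mathsf C_\alpha(T)$.*

*(ii) With probability $1-O(1/n)$, for all $\alpha$ and all $U\subset\Sigma$,*

$$|\mathsf C_\alpha(\mathcal O\cup U)-nP_n\mathsf b_\alpha|\le C_3(1+|U|)/p.$$

*Proof.* Attach an independent standard exponential variable $E_{\alpha,\mathbf z}$ to each $\alpha$ and each ordered tuple $\mathbf z\in(\Sigma\cap Q_\alpha)^m$. Define

$$\widehat W_\alpha(T)=\max_{\mathbf z\in(T\cap Q_\alpha)^m}\Big(E_{\alpha,\mathbf z}^{-1}\prod_{l=1}^m\mathsf b_\alpha(z_l)\Big)^{1/m},\qquad\mathsf C_\alpha=\min(\widehat W_\alpha,2N),$$

where an empty maximum is zero. Monotonicity and (i) are immediate.

Put $W_\alpha(T)=\sum_{z\in T}\mathsf b_\alpha(z)$. The products above sum to $W_\alpha(T)^m$. A minimum of independent exponential variables is exponential with the sum of their rates. Hence, for fixed $T$, the variable $\widehat W_\alpha(T)$ has the law of $W_\alpha(T)E^{-1/m}$, where $E$ is standard exponential.

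We have $\mathbb P(|\log E|>t)\le2\exp(-t)$, and there are at most $n^{O(j)}$ sets $U$ with $j$ elements. Condition on the sample, and take a union bound with $t=C(1+|U|)\log n$. The map $x\mapsto\min(\exp x,2N)$ is $2N$-Lipschitz. So with probability at least $1-1/n$, for all $\alpha$ and $U$,

$$\big|\mathsf C_\alpha(\mathcal O\cup U)-\min\{W_\alpha(\mathcal O\cup U),2N\}\big|\lesssim\frac{N(1+|U|)\log n}m\le\frac{1+|U|}p.$$

Since $h^r\ge\epsilon_*$, the number $N$ is at least a positive power of $n$. With probability $1-O(1/n)$, each $h$-cube therefore contains at most $2N$ sample points, and each $\delta$-cube contains at most one. On this event, the minimum in the last display is within $|U|$ of $W_\alpha(\mathcal O)$. Also, $|W_\alpha(\mathcal O)-nP_n\mathsf b_\alpha|\lesssim n\delta/h\le1$.

This proves (ii) with the probability taken over both the sample and the labels. By Fubini's theorem, we can fix labels for which it holds over the sample alone. The choice does not involve $u^*$. ∎

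From now on we use Lemma 4.3 with $c_1=1/(3C_3)$.

### 4.5. The Networks and the Penalty

**A Flattening Bump.** Put $\kappa=\delta^{d+1}$ and

$$\rho(t)=\frac{(t+\kappa)_+^3-2t_+^3+(t-\kappa)_+^3}{6\kappa^2}.$$

This $C^2$ function is $1$-Lipschitz, is at least $t_+$, and equals $t_+$ for $|t|\ge\kappa$. For a unit vector $\omega$, define

$$\lambda_\omega(y)=d-\omega\cdot y-2\sum_{l=1}^d\big[\rho(y_l-\tfrac12)+\rho(-y_l-\tfrac12)\big],\qquad\zeta_\omega=\rho\circ\lambda_\omega.$$

Since $\lambda_\omega(y)\le2d-|y|_1$, the function $\zeta_\omega$ is supported in $\mathcal B=\{|y|_1\le2d+1\}$.

Call $y\in\mathcal B$ *irregular* if $|\lambda_\omega(y)|\le\kappa$ or some coordinate of $y$ is within $\kappa$ of $\pm\frac12$. Outside these coordinate slabs, $\lambda_\omega$ is affine on each of $3^d$ boxes. Its gradient there is $-\omega-2\iota$ with $\iota\in\{0,\pm1\}^d$, and has norm at least one. So the irregular set has measure $O(\kappa)$.

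At all other points, $\omega+\nabla\zeta_\omega$ equals $\omega$ if $\lambda_\omega<0$ and $-2\iota$ if $\lambda_\omega>0$. On the central box, $\iota=0$ and $\lambda_\omega>0$. Therefore, away from irregular points,

$$\omega+\nabla\zeta_\omega=0\ \text{ on }[-\tfrac12,\tfrac12]^d,\qquad|\omega+\nabla\zeta_\omega|\ge1\ \text{ elsewhere}. \tag{4.2}$$

**The Class.** Fix a $\delta$-net of the unit sphere with $O(\delta^{-d})$ elements. Let $\omega(v,z)$ be an element nearest to the direction of $\nabla v(z)$, chosen arbitrarily if $\nabla v(z)=0$.

Call $T\subset\Sigma$ *admissible* if $|T|$ is at most $m$ times the number of indices $\alpha$, and the sets $z+\delta\mathcal B$, $z\in T$, are disjoint and contained in $\Omega$. For $v\in\mathcal K$ and admissible $T$, define

$$u_{v,T}(x)=v(x)+\delta\sum_{z\in T}|\nabla v(z)|\,\zeta_{\omega(v,z)}\Big(\frac{x-z}\delta\Big),$$

$$J(v,T)=\frac1n\sum_{z\in T}w_v(z)-\sum_\alpha a_\alpha(v)\Big(\frac{\mathsf C_\alpha(T)}n-P\mathsf b_\alpha\Big).$$

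Let $\mathcal F$ be the set of all $u_{v,T}$. If a function has several representations, give it the smallest of their penalties. These functions vanish on $\partial\Omega$ and are bounded in $W^{1,\infty}$ by a constant $M_0(d,s)$. Moreover, $\|u_{v,T}-v\|_{H^1}^2\lesssim|T|\delta^d\lesssim1/n$. If $pN\ge1$, then

$$|T|\lesssim pn\log n,\qquad\log|\mathcal F|\lesssim pn\log^2n. \tag{4.3}$$

Each $u_{v,T}$ is exactly a ReLU$^3$ network. Indeed, $t^3=t_+^3-(-t)_+^3$, and finite differences then give $t^2$, $t$ and products. The function $\varphi$ is a sum of polynomials multiplied by translates of $t_+^3$. Thus $u_{v,T}$ is a sum of $O(h^{-d}+|T|)$ networks of bounded size, with weights at most $n^{O(1)}$.

**Lemma 4.5.** *With probability $1-O(1/n)$, every minimizing pair $(\hat v,\hat T)$ satisfies $\mathcal G(\hat v)\le\min_{\mathcal K}\mathcal G+O(n\delta)$, where*

$$\mathcal G(v)=\mathcal E_n(v)-\sum_\alpha a_\alpha(v)\Big(\frac{\mathsf C_\alpha(\mathcal O)}n-P\mathsf b_\alpha\Big).$$

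*Proof.* Over all centers and all directions in the net, the rescaled irregular sets have total measure $O(\delta^{-d}\kappa)=O(\delta)$. With probability $1-O(1/n)$, therefore, all of the following hold:

- no sample point lies in a rescaled irregular set;
- the sample points are at $\ell_1$ distance at least $10d\delta$ from one another and from $\partial\Omega$;
- $\max_i|Y_i|\le n$, and Lemma 4.4(ii) holds.

At $x=z+\delta y$ with $z\in T$ and $y\in\mathcal B$, we have

$$u_{v,T}(x)=v(x)+O(\delta),\qquad\nabla u_{v,T}(x)=|\nabla v(z)|\big(\omega+\nabla\zeta_\omega(y)\big)+O(\delta),$$

where $\omega=\omega(v,z)$. By (4.2),

$$\mathcal E_n(u_{v,T})\ge\mathcal E_n(v)-\frac1n\sum_{z\in T\cap\mathcal O}w_v(z)-O(n\delta).$$

If $T\subset\mathcal O$, each bump contains only its own sample point, so equality holds up to $O(n\delta)$. Adding the penalty gives

$$\mathcal E_n(u_{v,T})+J(v,T)\ge\mathcal G(v)+\frac1n\Big[\sum_{z\in T\setminus\mathcal O}w_v(z)-\sum_\alpha a_\alpha(v)\big(\mathsf C_\alpha(T)-\mathsf C_\alpha(\mathcal O)\big)\Big]-O(n\delta).$$

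We claim that the bracket is nonnegative. Fix an $h$-cube $Q$ and put $U=(T\setminus\mathcal O)\cap Q$. If $Q_\alpha=Q$, Lemma 4.4 gives

$$\mathsf C_\alpha(T)-\mathsf C_\alpha(\mathcal O)\le\mathsf C_\alpha(\mathcal O\cup U)-\mathsf C_\alpha(\mathcal O)\le3C_3|U|/p,$$

the last inequality being trivial when $U$ is empty. By Lemma 4.3(i), the terms subtracted for $Q$ total at most $|U|\min_Qw_v$. This proves the claim.

Finally, let $T_0$ be the union over $\alpha$ of the sets given by Lemma 4.4(i) for $T=\mathcal O$. Then $T_0\subset\mathcal O$ is admissible, and $\mathsf C_\alpha(T_0)=\mathsf C_\alpha(\mathcal O)$ for all $\alpha$. For every $v$, the pair $(v,T_0)$ thus has objective $\mathcal G(v)+O(n\delta)$. ∎

### 4.6. Final Upper Bound

*Proof of Theorem 4.1.* Put $\nu_\alpha=\mathsf C_\alpha(\mathcal O)-nP_n\mathsf b_\alpha$, so that $|\nu_\alpha|\le C_3/p$ on the event of Lemma 4.4. The decomposition of Lemma 4.3 gives

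$$\mathcal G(v)=Pw_v+(P_n-P)\tilde w_v+P_n\big(\tfrac12Vv^2-Yv\big)-\frac1n\sum_\alpha a_\alpha(v)\nu_\alpha .$$

Let $v^*$ be as in Lemma 4.2, and now write $e=\hat v-v^*$. By the weak form of $Au^*=f$,

$$
\begin{aligned}
\mathcal G(\hat v)-\mathcal G(v^*)={}&\tfrac12\|\nabla e\|_2^2+\tfrac12P_n(Ve^2)+\int\big[\nabla(v^*-u^*)\cdot\nabla e+V(v^*-u^*)e\big]\\
&+(P_n-P)\big((Vv^*-Y)e\big)+(P_n-P)(\tilde w_{\hat v}-\tilde w_{v^*})\\
&-\frac1n\sum_\alpha\big(a_\alpha(\hat v)-a_\alpha(v^*)\big)\nu_\alpha .
\end{aligned}
$$

Let $\Xi_H$ be the norm of the functional $\psi\mapsto(P_n-P)((Vv^*-Y)\psi)$ on $(\mathcal P_H,\|\cdot\|_2)$. Expanding in an orthonormal basis gives $\mathbb E\Xi_H^2\lesssim H^{-d}/n$. Write

$$e=\Pi_1e+\sum_{h\le H<1}(\Pi_H-\Pi_{2H})e,$$

with $H$ dyadic. By Poincaré's inequality, the term at scale $H$ has $L^2$ norm $O(H\|e\|_{H^1})$. So the functional evaluated at $e$ is $O(\Xi\|e\|_{H^1})$, where $\Xi=\sum_{H\ge h}H\Xi_H$. Since $d\ge3$ and $h^r\ge\epsilon_*$,

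$$\mathbb E\Xi^2\lesssim h^{2-d}/n\le h^{2r}.$$

On the events of Lemmas 4.3–4.5, Poincaré's inequality now yields

$$\|e\|_{H^1}^2\lesssim\Big(h^r+\Xi+\Gamma+\frac1{pN}\Big)\|e\|_{H^1}+\Gamma^2+n\delta.$$

The class is bounded, so the complementary event adds $O(1/n)$ to the risk. Hence

$$\mathbb E\|\hat u-u^*\|_{H^1}^2\lesssim h^{2r}+\Gamma^2+(pN)^{-2}. \tag{4.4}$$

*Without a penalty.* Take $\mathcal F=\mathcal K$ and $J=0$. The same computation applies with $a_\alpha=0$ and $\tilde w_v=w_v$, and the last term of (4.4) is absent. Bernstein's inequality and a union bound over pairs in $\mathcal K$ allow $\Gamma^2=h^{-d}\log n/n$. Choose $h^{-d}$ of order $\min\{S/\log n,\ n^{d/(d+2r)}\}$, small enough to meet the size constraint. If $S\lesssim\log n$, take $\mathcal F=\{0\}$ instead. This proves the bound on $\mathcal R_0$.

*With a penalty.* Put $S'=S/(C\log^2n)$ for a large constant $C$. If $S'<n\epsilon_n$, the bound on $\mathcal R_0$ already suffices. Otherwise take $p=\min(1,S'/n)$, and let $h$ be the smallest dyadic number with

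$$h^r\ge\max\{(pn)^{-r/(d+r)},\ \epsilon_*\}.$$

Then $pN\ge h^{-r}$. By (4.3), the size and the number of nonzero weights are at most $S$.

Also $h^r\lesssim\epsilon_n\le p$, so $p^2N\gtrsim1$ and $p^{-2}h^{2r-d}/n\lesssim h^{2r}$. Thus (4.4) gives

$$\mathcal R(n,S)\lesssim\log^3n\,\Big((pn)^{-\frac{2r}{d+r}}+\frac{p^{-d/r}}n+\epsilon_*^2\Big).$$

If $p=S'/n$, the bracket is $O(\mathcal L(n,S'))$. If $p=1$, it is $O(\epsilon_*^2)$ because $r\ge2$. ∎

## 5. Conclusion and Discussion

**Conclusion.** The sub-optimality of the Deep Ritz Method is a property of its loss, shared by all gradient-bounded architectures and all penalties up to size about $n^{\frac{d+s-1}{d+2s-2}}$. Larger models can overcome it through memorization. When $s\ge4$, they reach the minimax exponent with $o(n)$ weights. In dimensions three and four, both a large model and a penalty are necessary.

**Discussion and Future Work.**

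- When $3(s-1)<2d$, our bounds do not match in the window (3.1). The obstacle is the term $\mathsf W$, which measures the overfitting of function values. The same term restricts Theorem 3.2 to $d\le4$.
- The upper bound is an existence result on the $W^{s,\infty}$ ball. Its penalty uses a very large table of random labels, and we make no claim of efficient training. We do not know whether any standard regularizer produces a second descent.
- The lower bounds concern exact minimizers on a fixed sample, with a class and penalty chosen in advance. They do not cover post-processing, data-dependent penalties, or fresh quadrature points at each training step.

## References

[1] Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet, *Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality*, arXiv:2110.06897.

[2] W. E and B. Yu, *The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems*, Commun. Math. Stat. 6 (2018).

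[3] C. Duan, Y. Jiao, Y. Lai, X. Lu and Z. Yang, *Convergence rate analysis for deep Ritz method*, arXiv:2103.13330.

[4] X. Xu, Y. Li and Z. Huang, *Refined generalization analysis of the deep Ritz method and physics-informed neural networks*, ICML 2025, arXiv:2401.12526.

[5] Y. Jiao, P. Wu, J. Z. Yang and P. Zhang, *Error analysis of deep learning*, arXiv:2611.23321.

[6] Y. Lu, J. Blanchet and L. Ying, *Sobolev acceleration and statistical optimality for learning elliptic equations via gradient descent*, arXiv:2205.07331.

[7] Y. Zhang, M. J. Wainwright and M. I. Jordan, *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, arXiv:1503.03188.

[8] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, arXiv:1903.10603.

[9] J. A. Rivera, J. M. Taylor, Á. J. Omella and D. Pardo, *On quadrature rules for solving partial differential equations using neural networks*, Comput. Methods Appl. Mech. Engrg. 393 (2022).

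[10] A. Langer, *Non-uniqueness of solutions in neural variational methods*, arXiv:2605.08877.

[11] M. Belkin, D. Hsu, S. Ma and S. Mandal, *Reconciling modern machine-learning practice and the classical bias–variance trade-off*, Proc. Natl. Acad. Sci. USA 116 (2019).

[12] C. Cheng, J. Duchi and R. Kuditipudi, *Memorize to generalize: on the necessity of interpolation in high dimensional linear regression*, COLT 2022, arXiv:2202.09889.

[13] S. Goldwasser and M. Sipser, *Private coins versus public coins in interactive proof systems*, STOC 1986.

[14] E. Cohen, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci. 55 (1997).

[15] T. Hazan and T. Jaakkola, *On the partition function and random maximum a-posteriori perturbations*, ICML 2012.

[16] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res. 2 (2002).

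[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
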